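# How Often Is Online Stochastic DCA Far from Critical? Three Regimes Determined by the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The online stochastic proximal difference-of-convex (DC) algorithm draws fresh samples at every iteration. We ask how often its iterates fail to be nearly $\delta$-critical. We take convex 1-Lipschitz sample functions, a feasible set in the unit ball and proximal parameter one. For static distributions, small $\delta$ and large batch size $N$, the worst-case long-run frequency of failure is $\exp(-\Theta(\delta^2)N)$ on the line, $\exp(-e^{-\Theta(1/\delta)}N)$ in the plane, and $\Theta(1/(\delta^2N))$ in each fixed dimension $p\ge3$. The upper bounds extend to adaptive batch sizes and convergent time-varying distributions, with a drift term when $p\ge3$. For $p\ge3$ and each small $\delta$, one problem with additive isotropic noise and a fixed subgradient selection forces the last rate on every adaptive rule whose batches exceed a constant times $\delta^{-2}$. The planar rate rests on a quantitative Sard theorem: on a bounded planar set, the $\varepsilon$-critical values of a function with Lipschitz gradient have measure $O(\log^{-2}(1/\varepsilon))$.

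## 1. Introduction

We study the stochastic DC program

$$\underset{x\in C}{\text{minimize}}\ \ f(x)\triangleq\underbrace{\mathbb E_{\xi\sim P_\xi}[G(x,\xi)]}_{g(x)}-\underbrace{\mathbb E_{\zeta\sim P_\zeta}[H(x,\zeta)]}_{h(x)},\tag{1}$$

where $C\subset\mathbb R^p$ is compact and convex, and $G,H$ are convex and possibly nonsmooth in $x$.

The online stochastic proximal DC algorithm (ospDCA) of Ye, Cui and Wang (2025) takes one proximal DC step on each fresh batch and then discards it. They prove that all accumulation points are critical if the batches grow fast enough, and they give a rule that adapts the batch sizes to the trajectory.

In online use, every iterate may be acted on, and the batches may be bounded. It is therefore natural to count the iterates that are not nearly $\delta$-critical. We call them *misses*. One expects a late miss to require an unrepresentative batch, and hence to be exponentially rare. However, many representative batches can each raise the objective slightly, and the accumulated height can then be released in one long step. How far this can go depends on the dimension.

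Our contributions are as follows, under the normalization in Assumption 4.1.

- We determine the worst-case long-run frequency of misses for static distributions, small $\delta$ and large batch size $N$ (Theorem 5.2):

| $p=1$ | $p=2$ | fixed $p\ge3$ |
|:-:|:-:|:-:|
| $\exp(-\Theta(\delta^2)N)$ | $\exp(-e^{-\Theta(1/\delta)}N)$ | $\Theta(1/(\delta^2N))$ |

- We show that adaptive sampling cannot improve the third regime (Theorem 5.1). For each small $\delta$, one static problem, with a fixed subgradient selection, defeats all rules that use at least a constant times $\delta^{-2}$ samples per batch. This includes rules that know the problem or sample its two components at different rates.

- We prove a quantitative Sard theorem at the borderline regularity in the plane, with the optimal power of the logarithm (Theorem 3.1).

### 1.1. Related Literature

**Online stochastic DC optimization.** Le Thi, Luu and Pham Dinh (2024) introduced DCA with fresh batches. Summable inverse batch sizes suffice in their analysis when $g$ is known exactly. With both components sampled, Ye et al. (2025) require $\sum_t(N_{g,t}^{-\alpha_g}+N_{h,t}^{-\alpha_h})<\infty$ for some $\alpha_g<1/2$ and $\alpha_h<1$. Chayti and Jaggi (2026) exhibit a stationarity floor at fixed batch size on a Gaussian instance. We study excursions far above this floor. Our $1/N$ upper bound follows the usual descent argument. To our knowledge, its sharpness and the planar rate are new.

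**Long-run concentration.** Azizian et al. (2024) show that stochastic gradient descent with a small step spends an exponentially small fraction of time away from the critical set. They assume a smooth objective whose critical set has finitely many smoothly connected components. We assume nothing about that set.

**Critical values.** Whitney (1935) found a function that is nonconstant on an arc of critical points. Bates (1993) excluded this for $C^{1,1}$ functions in the plane; see also Bourgain, Korobkov and Kristensen (2013). The entropy estimates of Yomdin (1983) give no decay of the measure at this regularity. Sard-type theorems are a standard tool for perturbed descent (Benaïm, 1999; Tadić and Doucet, 2017).

**Pathological dynamics.** Ríos-Zertuche (2022) uses a Whitney-type curve to construct a pathological subgradient sequence. Bauschke and Noll (2013) construct nonconvergent alternating projections. Both examples are deterministic. Ours rectify unbiased noise, as Brownian ratchets do (Reimann, 2002). Our iterated helix is modeled on the twisting construction of Nash (1954).

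## 2. Preliminaries

We write $\mathbb B(x,r)$ for a closed ball, $i_C$ for the convex indicator of $C$, $\mathrm{Proj}_X(w)$ for the set of points of $X$ nearest to $w$, and $W_1$ for the Wasserstein-1 distance. The letters $c,K$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are absolute unless subscripted.

A point $x\in C$ is *nearly $\delta$-critical* if there are $x',x''\in\mathbb B(x,\delta)$ and

$$y'\in\partial(g+i_C)(x'),\quad y''\in\partial h(x'')\quad\text{with}\quad\|y'-y''\|\le\delta.$$

This is a version of the usual relaxation of DC criticality, which is the case $\delta=0$.

Put $\tilde g=g+i_C+\frac12\|\cdot\|^2$ and $\tilde h=h+\frac12\|\cdot\|^2$. The gradients of their conjugates, $\Pi_g=\nabla\tilde g^*$ and $\Pi_h=\nabla\tilde h^*$, are the proximal maps of $g+i_C$ and $h$. We use the difference of Moreau envelopes (Sun and Sun, 2023)

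$$F=\tilde h^*-\tilde g^*,\qquad\nabla F=\Pi_h-\Pi_g.$$

Both conjugates have Hessians between $0$ and $I$ almost everywhere, so $\nabla F$ is 1-Lipschitz.

Besides Hoeffding's inequality, we use three classical facts.

- **Dudley's bound** (Vershynin, 2018, Theorem 8.1.6). If a continuous process on $\mathbb R^p$ satisfies $\|D(x)-D(x')\|_{\psi_2}\le\sigma\|x-x'\|$, then $\sup_{\mathbb B(x_0,r)}|D-D(x_0)|$ has third moment $O((\sigma r\sqrt p)^3)$.
- **Cramér's theorem.** Means of independent uniform vectors in $\{\pm1\}^p$ satisfy a large deviation principle. Its rate is at least $\|z\|^2/2$, and equals $\|z\|^2/2+O(\|z\|^4)$ near zero.
- **Prokhorov's local limit theorem.** Normalized sums of i.i.d. centered vectors with a density and identity covariance converge in total variation to the standard Gaussian.

## 3. The Measure of Nearly Critical Values in the Plane

The next theorem limits the height that can be gained along points of small gradient. All proofs are in the appendix.

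**Theorem 3.1.** *Let $F:\mathbb R^2\to\mathbb R$ have a 1-Lipschitz gradient. For every integer $L\ge1$, the set*

$$\{F(v):v\in[0,1]^2,\ \|\nabla F(v)\|\le2^{-L}\}+[-4^{-L},4^{-L}]$$

*has Lebesgue measure at most $K/L^2$.*

**Remark 1.** No uniform bound $o(L^{-2})$ holds. Inserted into the proof of Lemma 4.3, it would contradict the planar lower bound of Theorem 5.2.

## 4. The Algorithm and Upper Bounds

**Assumption 4.1.**

1. $C\subset\mathbb B(0,1)$ is nonempty, closed and convex.
2. $G(\cdot,\xi)$ and $H(\cdot,\zeta)$ are convex and 1-Lipschitz on $\mathbb R^p$.
3. $G(x,\cdot)$ and $H(x,\cdot)$ are 1-Lipschitz on the metric sample space for $x\in\mathbb B(0,3)$.
4. The sampling distributions $P_{\xi,t},P_{\zeta,t}$ have finite first moments and converge to $P_\xi,P_\zeta$ in $W_1$.

A problem is *static* if its distributions do not depend on $t$.

### 4.1. The Algorithmic Framework

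Let $\mathcal F_t$ be the history before the batches of iteration $t$ are drawn.

> **Algorithm 1** (ospDCA of Ye et al., with proximal parameter one). Start at $x_0\in C$. For $t=0,1,\dots$:
>
> 1. Choose $\mathcal F_t$-measurable positive integers $N_{g,t},N_{h,t}$.
> 2. Draw independent i.i.d. batches of these sizes from $P_{\xi,t},P_{\zeta,t}$. Form the sample averages $\bar g_t,\bar h_t$.
> 3. Select $\bar y_t\in\partial\bar h_t(x_t)$ and set $x_{t+1}=\arg\min_{x\in C}\{\bar g_t(x)-\langle\bar y_t,x\rangle+\frac12\|x-x_t\|^2\}$.

The selection may be any measurable function of the history and the batches. Write $N_t=\min\{N_{g,t},N_{h,t}\}$, $d_t=x_{t+1}-x_t$, and

$$B_T(\delta)=\#\{t<T:x_t\text{ is not nearly }\delta\text{-critical}\}.$$

### 4.2. Counting the Misses

Let $\bar\Pi_{g,t},\bar\Pi_{h,t}$ be the proximal maps of $\bar g_t+i_C$ and $\bar h_t$. The vector $v_t=x_t+\bar y_t\in\mathbb B(0,2)$ satisfies

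$$x_t=\bar\Pi_{h,t}(v_t),\qquad x_{t+1}=\bar\Pi_{g,t}(v_t).\tag{2}$$

Define the sampling error

$$\Delta_t=\sup_{\|v\|\le2}\big(\|\bar\Pi_{g,t}(v)-\Pi_g(v)\|+\|\bar\Pi_{h,t}(v)-\Pi_h(v)\|\big).$$

Take $x'=\Pi_g(v_t)$ and $x''=\Pi_h(v_t)$, with subgradients $v_t-x'$ and $v_t-x''$. This shows that at every miss

$$\delta<\|\nabla F(v_t)\|+\Delta_t\le\|d_t\|+2\Delta_t.\tag{3}$$

**Lemma 4.2.** *Under Assumption 4.1, for each $\eta\in(0,1)$ there is a deterministic $t_0$, equal to zero for static problems, such that*

$$\mathbb P(\Delta_t>\eta\mid\mathcal F_t)\le O_{p,\eta}(1)\,e^{-c\eta^2N_t}\qquad(t\ge t_0).$$

In low dimension, a run of accurate batches contains few misses, however long it lasts.

**Lemma 4.3.** *Let Assumption 4.1 hold and $\delta\in(0,1/2]$. Consider consecutive iterations with $\Delta_t\le\eta$.*

*(a) If $p=1$ and $\eta=\delta/8$, they contain $O(1/\delta)$ misses.*

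*(b) If $p=2$ and $\eta=e^{-K/\delta}$, they contain $O(1/\delta^2)$ misses.*

Write $\mathcal W_T=\sum_{t<T}[W_1(P_{\xi,t},P_{\xi,t+1})+W_1(P_{\zeta,t},P_{\zeta,t+1})]$.

**Theorem 4.4.** *Let Assumption 4.1 hold and $\delta\in(0,1/2]$. There are $A=A(p,\delta)$ and a deterministic $t_0$, equal to zero for static problems, such that every sampling rule satisfies*

$$\mathbb EB_T(\delta)\le t_0+\begin{cases}A+A\,\mathbb E\sum_{t<T}e^{-c\delta^2N_t},&p=1,\\[3pt] A+A\,\mathbb E\sum_{t<T}\exp(-e^{-K/\delta}N_t),&p=2,\\[3pt] K\delta^{-2}(1+\mathcal W_T)+\mathbb E\sum_{t<T}\Big(\dfrac{Kp}{\delta^2N_t}+Ae^{-c\delta^2N_t}\Big),&\text{any }p.\end{cases}$$

**Remark 2.** If there are finitely many misses for every $\delta$, all accumulation points are critical, because subdifferentials have closed graphs. Under Assumption 4.1, this holds almost surely when $\mathcal W_\infty+\sum_t\mathbb E[1/N_t]<\infty$. For $p\le2$, deterministic batch sizes with $N_t/\log t\to\infty$ suffice, even if $\mathcal W_\infty=\infty$.

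## 5. Lower Bounds and the Limits of Adaptive Sampling

**Theorem 5.1.** *There is an absolute $\delta_0>0$ with the following property. For $p\ge3$ and $0<\delta\le\delta_0$, there are a static problem satisfying Assumption 4.1 and a subgradient selection such that*

$$\mathbb EB_T(\delta)\ge\frac{c}{\delta^2}\,\mathbb E\sum_{t<T}\frac1{N_t}-K$$

*for every $T$, every initial point and every sampling rule with $N_t\ge K\delta^{-2}$. The randomness in $G$ and $H$ is a linear term, uniform on a three-dimensional ball.*

**Remark 3.** By Jensen's inequality, such a rule with mean batch size $\bar N=T^{-1}\mathbb E\sum_{t<T}N_t$ has at least $cT/(\delta^2\bar N)-K$ expected misses. For large $\bar N$ and $T$, constant batches achieve this up to a factor $O(p)$, by Theorem 4.4.

For constant batches $N_{g,t}=N_{h,t}=N$, define

$$m_p(N,\delta)=\sup\ \limsup_{T\to\infty}\ \mathbb EB_T(\delta)/T.$$

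The supremum is over static problems satisfying Assumption 4.1, initial points and subgradient selections.

**Theorem 5.2.** *For $0<\delta\le\delta_0$ and all $N\ge N_0(p,\delta)$,*

$$e^{-K\delta^2N}\le m_1(N,\delta)\le e^{-c\delta^2N},$$

$$\exp(-e^{-c/\delta}N)\le m_2(N,\delta)\le\exp(-e^{-K/\delta}N),$$

$$\frac{c}{\delta^2N}\le m_p(N,\delta)\le\frac{Kp}{\delta^2N}\qquad(p\ge3).$$

In the examples for $p\ge2$, a DC step approximately projects onto a set $X$ and then onto a loop $Y\subset X$. We arrange the sets so that symmetric noise is rounded forward along the loop. The objective rises along the loop and drops at one cut, so each lap produces a miss. In the plane we use a stretched space-filling curve with about $1/\delta$ scales. In three dimensions we use a helix wound around a helix, repeated at all scales, which rectifies noise of every small size.

## 6. Conclusion

The worst-case frequency of misses of ospDCA has three regimes, and adaptive batch sizes do not improve the third. The lower bounds concern this algorithm on specially built problems. They do not cover methods that reuse samples, use momentum or reject steps. The dependence on $p$ in the third regime remains open.

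## A. Nearly Critical Values

### A.1. Proof of Theorem 3.1

Let $M(L)$ be the supremum of the measure in question. It is finite and nonincreasing. By scaling, a square of side $2^{-j}$ contributes at most $4^{-j}M(L-j)$.

Let $L$ be large and put $\phi=\|\nabla F\|$, which is 1-Lipschitz. Let $m$ be a power of two in $(\beta L/2,\beta L]$, where $\beta>0$ is a small absolute constant. Within the unit square, define

$$J(u)=\frac1u\int_{\{\phi\le4u\}}\phi,\qquad A(u)=\operatorname{area}\{u<\phi\le3mu\}.$$

Summed over dyadic $u$, these are at most $8$ and $O(\log L)$, respectively. Hence some $u=2^{-j}$ with $L/4\le j\le L/2$ has $J(u)=O(1/L)$ and $A(u)=O(\log L/L)$.

Divide the square into blocks of side $mu$. Keep only blocks containing a point with $\phi\le2^{-L}$. On these, $\phi\le3mu$. Divide each into $m$ horizontal strips, and also into $m$ vertical strips, of width $u$. Call a strip *good* if it contains a point with $\phi\le u$ and the integral of $\phi\mathbf 1_{\{\phi\le4u\}}$ over it is less than $u^3$.

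A good strip contains a full lengthwise segment on which $\int\phi\mathbf 1_{\{\phi\le4u\}}<u^2$. This segment has a point with $\phi\le2u$. It has no point with $\phi\ge3u$, since passing from $2u$ to $3u$ would contribute at least $2u^2$. Thus $F$ oscillates by at most $u^2$ on the segment, and by at most $9u^2$ on the strip.

If a block has good strips in both directions, $F$ oscillates by at most $27u^2$ on their union, since each horizontal strip meets each vertical one. This union contributes at most $29u^2$ to the measure. There are at most $(mu)^{-2}$ blocks.

All remaining points of kept blocks lie in bad strips. Strips that fail the first condition have total area at most $2A(u)$. At most $2J(u)/u^2$ strips fail the second, and each has area $mu^2$. For small $\beta$ and large $L$, the total bad area is therefore at most $2A(u)+2mJ(u)\le1/8$. Bad strips are unions of grid squares of side $u$, so

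$$M(L)\le29/m^2+\tfrac18M(\lceil L/2\rceil).$$

Hence $L^2M(L)\le K+\frac12\lceil L/2\rceil^2M(\lceil L/2\rceil)$, and induction finishes the proof. ∎

## B. Upper Bounds

Let $g_t,h_t$ be the expectations under the distributions at time $t$. Put $f_t=g_t-h_t$ and $\bar f_t=\bar g_t-\bar h_t$.

### B.1. Proof of Lemma 4.2

We treat $g$; the argument for $h$ is the same. Put $\rho=\eta/8$. For $\|v\|\le2$, all the proximal points lie in $\mathbb B(0,3)$. Let $x^*$ be the proximal point of $g_t+i_C$ at $v$. Strong convexity gives $\|x^*-\Pi_g(v)\|^2\le2W_1(P_{\xi,t},P_\xi)$, which is at most $\rho^2$ for $t\ge t_0$.

Suppose $\|\bar\Pi_{g,t}(v)-x^*\|>\rho$. Take the point $x$ between these two points at distance $\rho$ from $x^*$. Moving from $x^*$ to $x$ does not increase the sampled proximal objective, but increases its expectation by at least $\rho^2/2$. So the 2-Lipschitz function $D=g_t-\bar g_t$ satisfies $D(x)-D(x^*)\ge\rho^2/2$.

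Some point of a fixed $\rho^2/8$-net of the sphere of radius $\rho$ about $x^*$ then has increment at least $\rho^2/4$. By Hoeffding's inequality, each such event has conditional probability at most $e^{-\rho^2N_t/32}$. Take a union bound over this net and a $\rho$-net of values of $v$. Outside these events the error for $g$ is at most $4\rho$ throughout $\mathbb B(0,2)$, since proximal maps are nonexpansive. ∎

### B.2. Proof of Lemma 4.3

Within the run, (2) gives $\|\Pi_h(v_{t+1})-\Pi_g(v_t)\|\le2\eta$. By (3), each miss has $\|\nabla F(v_t)\|\ge\delta/2$.

(a) Suppose $\Pi_g(v_t)-\Pi_h(v_t)\ge\delta/2$. Both maps are nondecreasing and 1-Lipschitz. If $v_i\ge v_t$, then

$$\Pi_h(v_{i+1})\ge\Pi_g(v_t)-2\eta\ge\Pi_h(v_t)+\delta/4,$$

so $v_{i+1}\ge v_t+\delta/4$. By induction, this holds for the rest of the run. Since $|v_t|\le2$, there are $O(1/\delta)$ such times. The opposite sign is symmetric.

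(b) Put $x'=\Pi_g(v_t)$ and $x''=\Pi_h(v_{t+1})$. Strong convexity of $\tilde h$ and Fenchel's inequality give

$$F(v_t)\ge f(x')+\tfrac12\|\nabla F(v_t)\|^2,$$

$$F(v_{t+1})\le\langle v_{t+1},x''-x'\rangle+\tilde g(x')-\tilde h(x'')\le f(x')+10\eta.$$

Thus $F(v_{t+1})\le F(v_t)-\frac12\|\nabla F(v_t)\|^2+10\eta$.

Let $S$ be the set in Theorem 3.1, formed over $[-2,2]^2$. Choose $L=O(1/\delta)$ so that $|S|\le\delta^2/32$. Choose the constant in $\eta$ so that $20\eta\le\min\{4^{-L},\delta^2/16\}$. Let $\Psi$ be a primitive of $\mathbf 1_{\mathbb R\setminus S}$.

If $F(v_{t+1})>F(v_t)$, then $\|\nabla F(v_t)\|\le2^{-L}$ and $[F(v_t),F(v_{t+1})]\subset S$. Hence $\Psi(F(v_t))$ never increases during the run. After a miss it decreases by at least $\delta^2/8-10\eta-|S|\ge\delta^2/16$, unless the run ends there. Since $\|\nabla F\|\le4$ on $\mathbb B(0,2)$, its total decrease is $O(1)$. ∎

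### B.3. Proof of Theorem 4.4

For $p\le2$, split the iterations from $t_0$ onward at the times with $\Delta_t>\eta$, and apply Lemmas 4.2 and 4.3.

For general $p$, strong convexity of the subproblem and convexity of $\bar h_t$ give $\bar f_t(x_{t+1})\le\bar f_t(x_t)-\|d_t\|^2$. With $D=f_t-\bar f_t$, it follows that

$$\tfrac12\|d_t\|^2\le f_t(x_t)-f_t(x_{t+1})+Z_t,\qquad Z_t=\sup_x\{D(x)-D(x_t)-\tfrac12\|x-x_t\|^2\}.$$

Put $u=\sqrt{p/N_t}$ and $S_j=\sup_{\mathbb B(x_t,2^ju)}|D-D(x_t)|$. Hoeffding's inequality and Dudley's bound give $\mathbb E[S_j^3\mid\mathcal F_t]=O(8^ju^6)$. Also

$$Z_t\le S_0+\sum_{j\ge1}(S_j-4^ju^2/8)_+.$$

Since $(S-a)_+\le S^3/a^2$, we obtain $\mathbb E[Z_t\mid\mathcal F_t]=O(p/N_t)$.

Telescoping with the functions $f_t-f_t(0)$ yields

$$\mathbb E\sum_{t<T}\|d_t\|^2=O\Big(1+\mathcal W_T+p\,\mathbb E\sum_{t<T}1/N_t\Big).$$

By (3), a miss has $\|d_t\|>\delta/2$ or $\Delta_t>\delta/4$. Apply Lemma 4.2. ∎

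## C. Lower Bounds

### C.1. DC Steps as Alternating Projections

Let $Y\subset X\subset\mathbb B(0,2)$ be compact. Let $s:Y\to[0,2\pi)$ be injective and lower semicontinuous; we call it the *phase*. Write $|\cdot|_{\mathbb T}$ for distance to $2\pi\mathbb Z$. Suppose $\kappa\in(0,1]$ satisfies

$$\kappa\,|s(a)-s(a')|_{\mathbb T}\le0.01\|a-a'\|^2\qquad(a,a'\in Y).\tag{4}$$

For $0<\theta\le10^{-3}$, define $g_0=\psi^*$ and $h_0$ by

$$\psi(w)=(1-\theta)\max_{z\in X}\{\langle z,w\rangle-\tfrac12\|z\|^2\}+\tfrac\theta2\|w\|^2,$$

$$h_0(x)=\max_{a\in Y}\{\langle a,x\rangle-\tfrac12\|a\|^2-\tfrac\kappa2s(a)\}.$$

Then $\nabla g_0$ is $1/\theta$-Lipschitz, and

$$w=\nabla g_0(x)\iff x\in(1-\theta)\operatorname{conv}\mathrm{Proj}_X(w)+\theta w.\tag{5}$$

For centered $\xi,\zeta$, take

$$C=\mathbb B(0,4),\qquad G=\theta^{-1}(g_0(x)-\langle\xi,x\rangle),\qquad H=\theta^{-1}(h_0(x)+\langle\zeta,x\rangle).$$

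As the subgradient of $h_0$ at $x_t$, select the minimizer $a_t\in Y$ of $\|x_t-a\|^2+\kappa s(a)$ with least phase.

*Normalization.* By (5), $g_0$ is $7/\theta$-Lipschitz on $\mathbb B(0,5)$. Redefine it outside this ball as a convex function with the same constant. Replace $G,H,C$ by $\varrho^2G(\cdot/\varrho,\xi)$, $\varrho^2H(\cdot/\varrho,\zeta)$ and $\varrho C$. This multiplies iterates, subgradients and the tolerance $\delta$ by $\varrho$. After rescaling the sample metric, Assumption 4.1 holds provided

$$\varrho\le\theta^2/14,\qquad\|\xi\|,\|\zeta\|\le\theta/(2\varrho).\tag{6}$$

We work before this normalization. Let $e_t$ be the sum of the two batch means, and put

$$s_t=s(a_t),\qquad b_t=\|x_t-a_t\|\le6,\qquad u_t=\theta(2b_t+4\|e_t\|).$$

Set $\epsilon_0=\theta\sqrt\kappa/100$ and $\delta_*=\theta^2\sqrt\kappa/20$. Step $t$ is *wild* if $\|e_t\|>\epsilon_0$. It is a *fall* if $s_{t+1}<s_t-\pi$.

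**Lemma C.1.** *Suppose step $t$ is not wild.*

*(a) There are $w_t$ and $\bar z_t\in\operatorname{conv}\mathrm{Proj}_X(w_t)$ with $\|w_t-a_t-e_t\|\le u_t$ and $\|x_{t+1}-\bar z_t\|\le u_t$. Also $\|x_{t+1}-a_t\|\le2(\|e_t\|+u_t)$.*

*(b) If it is not a fall, then $\|a_{t+1}-a_t\|\le5(\|e_t\|+u_t)$ and $b_{t+1}\le3(\|e_t\|+u_t)$.*

*(c) If it is a fall and step $t+1$ is not wild, then $x_{t+1}$ or $x_{t+2}$ is not nearly $\delta_*$-critical.*

*Proof.* (a) First ignore the constraint and use the original $g_0$. Optimality reads

$$w_t\triangleq\nabla g_0(x_{t+1})=a_t+e_t-\theta d_t.\tag{7}$$

By (5), $x_{t+1}=(1-\theta)\bar z_t+\theta w_t$. Since $a_t\in X$, we have $\|\bar z_t-w_t\|\le\|w_t-a_t\|$, and so $\|x_{t+1}-a_t\|\le2\|w_t-a_t\|$. Hence $\|d_t\|\le b_t+2\|e_t\|+2\theta\|d_t\|$, which gives $\theta\|d_t\|\le u_t$. The three bounds follow. They imply $\|x_{t+1}\|<3$, so this point also solves the constrained subproblem.

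(b) Compare $a_{t+1}$ with $a_t$ in the minimization at $x_{t+1}$. Since $s_t-s_{t+1}\le\pi$, (4) gives

$$b_{t+1}^2\le\|x_{t+1}-a_t\|^2+0.01\|a_{t+1}-a_t\|^2.\tag{8}$$

Now use (a) and the triangle inequality.

(c) Minimality of $a_t$ gives $\|x_t-a_{t+1}\|\ge\sqrt{\pi\kappa}$. The proof of (a) gives $\|x_{t+2}-a_{t+1}\|\le2\epsilon_0+2\theta\|d_{t+1}\|$. Therefore $\|d_i\|\ge\sqrt\kappa/2$ for some $i\in\{t,t+1\}$.

Suppose $x_{i+1}$ is nearly $\delta_*$-critical. Its witness $x'$ is interior to $C$, so $\|y''-w_i\|\le2\delta_*/\theta$ for some $y''\in\partial h_0(x'')$. By (7), both $(a_i-y'')/\theta$ and $x''-x_i$ are within $\|d_i\|/4$ of $d_i$. Thus $\langle y''-a_i,x''-x_i\rangle<0$, contradicting monotonicity of $\partial h_0$. ∎

### C.2. Proof of Theorem 5.2

The upper bounds follow from Theorem 4.4. The lower bound for $p\ge3$ follows from Theorem 5.1, proved in Appendix D.

**The line.** On $C=[-1,1]$, take $G=x^2/2$, extended affinely, and $H=\zeta x$ with $\zeta$ uniform on $\{\pm1\}$. The batch mean equals $2x_{t+1}-x_t$. Nearly $\delta$-critical points have $|x|\le2\delta$. A batch mean above $6\delta$ therefore forces a miss at $t$ or $t+1$. Cramér's theorem gives the bound.

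**The plane: construction.** Let $L$ be large. The discrete Moore curve (Moore, 1900) is a Hamiltonian cycle of the grid $\{0,\dots,2^L-1\}^2$ that visits each dyadic subsquare in one consecutive stretch. Stretch both coordinates by

$$\chi(0)=0,\qquad\chi(i)-\chi(i-1)=\lceil2^{v(i)}/L\rceil,$$

where $2^{v(i)}$ is the largest power of two dividing $i$. Then $\chi(2^L-1)\le\frac32\cdot2^L$. Scale by $\lambda=2^{-L-1}$, and let $Y$ consist of the points of $\lambda\mathbb Z^2$ on the resulting simple closed polygon. Give the $i$th original vertex phase $2\pi i4^{-L}$, and interpolate linearly along edges, modulo $2\pi$.

Suppose the smallest dyadic square containing two distinct original vertices has side $2^{v+1}$. Their cyclic index distance is at most $4^{v+1}$. A midline of that square separates them, so their Euclidean distance is at least $\lambda2^v/L$. Their phase distance is thus at most $32\pi L^2$ times their squared distance.

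The distance between two edges of a product grid is attained at endpoints. Each edge carries phase $8\pi\lambda^2$, and distinct points of $Y$ are at least $\lambda$ apart. Consequently $|s(a)-s(a')|_{\mathbb T}\le200L^2\|a-a'\|^2$ on all of $Y$. So (4) holds with $\kappa=10^{-5}L^{-2}$.

Let $a^+$ and $a^-$ be the successor and predecessor of $a\in Y$. Set

$$X=Y\cup\{a+0.6(a^+-a):a\in Y\},\qquad\theta=10^{-3}.$$

Take $\xi=0$ and $\zeta$ uniform on $\{\pm\varsigma\}^2$, where $\varsigma=\epsilon_0/2$. No step is wild.

**The plane: dynamics.** Call step $t$ *quiet* if $\|e_t\|\le0.4\lambda$. Call it a *push* if $\|e_t-0.35(a_t^+-a_t)\|<0.01\lambda$. A quiet step that is not a fall has $b_{t+1}\le1.21\lambda+0.006b_t$. After $L$ such steps, $b_t\le2\lambda$, and further such steps preserve this bound.

Consider one of these further steps, and write $a=a_t$. Then $u_t\le0.01\lambda$ and $\|w_t-a\|\le0.41\lambda$, so

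$$\mathrm{Proj}_X(w_t)\subset X\cap\mathbb B(a,0.82\lambda)=\{a,\ a+0.6(a^+-a),\ a+0.4(a^--a)\}.$$

Write $x_{t+1}=a+\lambda y$ and $a_{t+1}=a+\lambda m$ with $m\in\mathbb Z^2$. Then $\|y\|\le0.61$, and (8) reads $0.99\|m\|^2\le2\langle y,m\rangle$. So $m$ is zero or a unit vector with $\langle y,m\rangle\ge0.495$. Only the direction of $a^+$ can qualify. Hence $a_{t+1}\in\{a,a^+\}$.

During a push, the only projection is $a+0.6(a^+-a)$. Then $\|x_{t+1}-a\|^2-\|x_{t+1}-a^+\|^2\ge0.18\lambda^2$, and (4) forces $a_{t+1}=a^+$.

Put $I=\lambda^2/\varsigma^2=O(L^24^{-L})$. By symmetry, the conditional probability of a push is a constant $q$. For large $L$ and then large $N$, Cramér's theorem gives

$$q\ge e^{-0.07IN},\qquad\mathbb P(\text{a step is not quiet})\le e^{-0.075IN}.$$

Take a block of $T_0=L+\lceil8|Y|/q\rceil$ steps, starting from any state. With probability at least $1/2$, all its steps are quiet and at least $|Y|$ pushes occur after the first $L$ steps. Such a block contains a fall: otherwise $a_t$ would complete a lap, and crossing the cut is itself a fall.

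By Lemma C.1(c), the long-run frequency of $\delta_*$-misses is at least $1/(4T_0)\ge e^{-IN}$ for large $N$. Normalize with $\varrho=\theta^2/14$, so that $\varrho\delta_*=c_0/L$ for an absolute $c_0$. Choosing $L=\lfloor c_0/\delta\rfloor$ gives $I\le e^{-c/\delta}$. ∎

## D. A Ratchet at All Scales

### D.1. The Curve and Its Fins

Let $n$ be a large integer, $r_k=n^{-k}$ and $\omega_k=n^{2k}$. Unsubscripted $O(\cdot)$ constants are independent of $n$, $k$ and the parameter $\eta$ below.

Start with a constant orthonormal basis $(\nu_{-1},\tau_{-1},\tau_{-2})$ of $\mathbb R^3$. For $k\ge0$, define

$$\nu_k(s)=\cos(\omega_ks)\,\nu_{k-1}(s)+\sin(\omega_ks)\,\tau_{k-2}(s),$$

$$\tau_k(s)=-\sin(\omega_ks)\,\nu_{k-1}(s)+\cos(\omega_ks)\,\tau_{k-2}(s).$$

The frame $E_k=(\nu_k,\tau_k,\tau_{k-1})$ is orthonormal, with $E_k'=O(\omega_k)$ and $\nu_k'=\omega_k\tau_k+O(\omega_{k-1})$. Put

$$\gamma_k=\sum_{j=0}^kr_j\nu_j,\qquad\gamma=\lim_k\gamma_k.$$

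Thus $\gamma_0$ is a unit circle, and $\gamma_k$ winds around $\gamma_{k-1}$. For $k\ge1$, define the *fin*

$$\Phi_k=\{\gamma_k(s)+r_{k+1}(3.2\,\tau_{k-1}(s)+v\,\nu_k(s)):s\in\mathbb R,\ |v|\le1\}.$$

Consecutive turns of $\gamma_k$ are about $2\pi r_{k+1}$ apart, so the fin lies just beyond the middle of the gap. Take $Y=\gamma(\mathbb R)$ and $X=Y\cup\bigcup_k\Phi_k$. Both are compact. Points of $\Phi_k$ have *level* $k$, and points of $Y$ have level $\infty$. We write $s_y$ for a parameter of $y\in X$.

Let $s'=s+\sigma/\omega_k$, and evaluate frames at $s$. Since $\gamma_k'=n^k(\tau_k+O(1/n))$,

$$\gamma_k(s')-\gamma_k(s)=r_k\big(\sigma\tau_k+O(|\sigma|/n+\sigma^2)\big).\tag{9}$$

Apply this to $\gamma_{k-1}$, and note that $E_{k-1}$ changes by $O(|\sigma|/n^2)$. For $k\ge1$ and $|\sigma|\le4n$, we get

$$\gamma_k(s')-\gamma_k(s)=r_{k+1}\sigma\tau_{k-1}+r_k\big((\cos\sigma-1)\nu_k+\sin\sigma\,\tau_k\big)+O(|\sigma|r_{k+2}).\tag{10}$$

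If $y$ has level at least $k$, the coordinates of $y-\gamma_k(s_y)$ in $E_k(s_y)$ are $O(r_{k+1})$ and have period $2\pi/\omega_{k+1}$. By (9), adding this period to $s_y$ moves $y$, within its own level, by

$$2\pi r_{k+2}\tau_k(s_y)+O(r_{k+3}).\tag{11}$$

**Lemma D.1.** *The following hold for large $n$ and all $k\ge1$.*

*(a) If $\|\gamma_k(s')-\gamma_k(s)\|\le D\le r_k$, then $s'\equiv s+\sigma/\omega_k\pmod{2\pi}$, where $\sigma=2\pi j+\phi$, $j\in\mathbb Z$, $|\sigma|\le1.1D/r_{k+1}$ and $|\phi|\le1.1D/r_k$.*

*(b) $|s-s'|_{\mathbb T}\le\pi n^4\|\gamma(s)-\gamma(s')\|^2$.*

*(c) Every point of $\Phi_k$ is at distance at least $r_{k+1}$ from $Y$.*

*Proof.* (a) We have $\|\gamma_{k-1}(s')-\gamma_{k-1}(s)\|\le3r_k$. This permits a choice with $|\sigma|\le4n$: directly for $k=1$, and for $k>1$ by induction, which forces $j=0$ at level $k-1$. The $\tau_{k-1}$ component of (10) now bounds $\sigma$. The other components give $2r_k|\sin(\sigma/2)|\le(1+O(1/n))D$, which bounds $\phi$.

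(b) Suppose $\|\gamma(s)-\gamma(s')\|\le r_{k+1}$. Part (a) with $D=4r_{k+1}$ forces $j=0$ and gives $|s-s'|_{\mathbb T}\le4.4n^3r_{k+2}^2$. Take the largest such $k$, or let $k\to\infty$ if the distance is zero. Distances above $r_2$ are trivial.

(c) Suppose $y\in\Phi_k$ is within $r_{k+1}$ of $\gamma(s')$. Apply (a) with $D=6r_{k+1}$, and then (10). The $\tau_{k-1}(s_y)$ component of $(\gamma(s')-y)/r_{k+1}$ is within $1+O(1/n)$ of $2\pi j-3.2$. Its modulus exceeds 2, a contradiction. ∎

By (b), the parameter in $[0,2\pi)$ is a phase on $Y$, and (4) holds with $\kappa=n^{-5}$. We use the problem of Section C.1 with these data.

### D.2. Rounding Forward

Fix a small $\eta>0$, and take $n\ge4/\eta$. Define

$$J(y)=1+\lfloor(y-3.12)/(2\pi)\rfloor,\qquad\hat r(e)=r_i\ \text{ when }\ 4r_{i+1}<\|e\|\le4r_i.$$

For $k\ge1$ and $\eta r_{k+1}<\|e\|\le\eta r_k$, set

$$\Lambda_s(e)=2\pi r_k^2\,J\big(\langle e,\tau_{k-1}(s)\rangle/r_{k+1}\big)+r_k\langle e,\tau_k(s)\rangle-K_1\hat r(e)\|e\|.$$

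Set $\Lambda_s(e)=0$ for all other $e$. Once $\eta$ and $K_1$ are fixed, $|\Lambda_s(e)|=O_n(\min\{1,\|e\|^2\})$.

**Lemma D.2.** *There are absolute $\eta,K_1$ such that, for large $n$, every step that is neither wild nor a fall and has $0<u_t\le n^{-2}\|e_t\|$ satisfies $s_{t+1}-s_t\ge\Lambda_{s_t}(e_t)$.*

*Proof.* Drop the index $t$, and write $x=x_{t+1}$ and $a'=a_{t+1}$. Let $k\ge1$ satisfy $\eta r_{k+1}<\|e\|\le\eta r_k$. Then $u\le r_{k+2}$. Let $z$ range over $\mathrm{Proj}_X(w)$.

By Lemma C.1, the points $w,z,x,a'$ are within $6\|e\|<r_k$ of $a$. By Lemma D.1(c), each $z$ has level at least $k$. For $y\in\{z,a'\}$, apply Lemma D.1(a) to $s,s_y$ with

$$D=6\|e\|+5r_{k+1}=O(\eta r_k).$$

This gives $\sigma_y=2\pi j_y+\phi_y$, and $\tau_{k-1}(s_y)=\tau_{k-1}(s)+O(1/n)$. As the step is not a fall,

$$s_{t+1}-s_t\ge r_k^2(2\pi j_{a'}+\phi_{a'}).\tag{12}$$

Let $(q,y)$ be $(w,z)$ or $(x,a')$. Minimality of $y$ gives

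$$2\langle q-y,y^*-y\rangle\le\|y^*-y\|^2+\kappa\iota.\tag{13}$$

In the first case, $y^*$ is any point of $X$ and $\iota=0$. In the second, $y^*=\gamma(s_{a'}+\iota)$ for any $\iota\ge0$.

**The number of turns.** Define the axial coordinate

$$A(y)=\langle y-\gamma_k(s),\tau_{k-1}(s)\rangle/r_{k+1},$$

and put $\alpha_y=\sin(\omega_{k+1}s_y)$. By (10),

$$A(y)=2\pi j_y+O(\eta)+\begin{cases}3.2,&y\text{ has level }k,\\ \alpha_y,&y\text{ has level above }k.\end{cases}$$

Suppose $y^*-y=m\,r_{k+1}\tau_{k-1}(s)+O(r_{k+2})$, with $2\le m\le9$ and $\iota\le7/\omega_k$. Since $\|q-y\|=O(\eta r_k)$, (13) gives $A(q)\le A(y)+m/2+O(\eta)$. We use three competitors.

1. If $z$ has level above $k$, take the point of $\Phi_k$ with parameter $s_z$ and $v=\cos(\omega_{k+1}s_z)$. Then $m=3.2-\alpha_z$, so $A(w)\le2\pi j_z+2.1+O(\eta)$.
2. If $z$ has level $k$, advance it by one turn, using (11) with $k-1$. Then $m=2\pi$, so $A(w)\le2\pi j_z+3.2+\pi+O(\eta)$.
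3. Advance $a'$ by $2\pi/\omega_k$. Then advance it by less than $2\pi/\omega_{k+1}$, so as to preserve $\cos(\omega_{k+1}s_{a'})$ and reverse the sine. By (10), $m=2\pi-2\alpha_{a'}$, so $A(x)\le2\pi j_{a'}+\pi+O(\eta)$.

Fix $\eta$ so small that the accumulated $O(\eta)$ errors in this argument are below $0.01$. Let $J$ denote the integer appearing in $\Lambda_s(e)$. Since $A(a)\ge-1-O(\eta)$,

$$A(w)\ge2\pi(J-1)+2.12-O(\eta).$$

In case 1 this forces $j_z\ge J$. In case 2 it forces $j_z\ge J-1$. Either way,

$$A(z)\ge2\pi(J-1)+3.2-O(\eta).$$

This bound passes to convex combinations, and so to $x$. Since $3.2>\pi$, the third competitor gives $j_{a'}\ge J$.

**The angle.** If $\|e\|>4r_{k+1}$, then $r_k^2|\phi_{a'}|=O(r_k\|e\|)$ and $\hat r(e)=r_k$. The lemma follows from (12).

Otherwise, $\sigma_y=O(1)$, $\phi_y=O(1/n)$ and $\tau_k(s_y)=\tau_k(s)+O(1/n)$. Put $U(y)=\langle y-\gamma_k(s),\tau_k(s)\rangle$. The offset $y-\gamma_k(s_y)$ has length $O(r_{k+1})$, and its $\tau_k(s_y)$ component is $O(r_{k+2})$. So (10) gives

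$$U(y)=r_k\phi_y+O(r_{k+2}),\qquad U(a)=O(r_{k+2}).$$

Use the shift (11) as the competitor in (13). Since $\|q-y\|=O(r_{k+1})$ and $\kappa/\omega_{k+1}\le r_{k+2}^2$, we get $U(y)\ge U(q)-O(r_{k+2})$. Apply this to all $z$, and then to $a'$. The result is

$$r_k^2\phi_{a'}\ge r_k\langle e,\tau_k(s)\rangle-O(r_{k+1}^2).$$

Here $r_{k+1}^2\le\hat r(e)\|e\|/\eta$, so (12) again proves the lemma. ∎

**Lemma D.3.** *For large $n$, there are $\beta,c_1>0$ such that a standard Gaussian $Z$ satisfies $\mathbb E\Lambda_s(\epsilon Z)\ge c_1\epsilon^2$ for all $s$ and all $0<\epsilon\le\beta r_1$.*

*Proof.* Since $\pi-3.12>0.02$,

$$J(y)+J(-y)\ge\mathbf 1\{\operatorname{dist}(y,\pi+2\pi\mathbb Z)\le0.02\}.$$

Put $e=\epsilon Z$. Let $\mathcal G_k$ be the event that $\|e\|\le\eta r_k$ and that $y=\langle e,\tau_{k-1}(s)\rangle/r_{k+1}$ satisfies this distance condition. Pairing $e$ with $-e$ cancels the linear term and gives

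$$\mathbb E\Lambda_s(e)\ge\sum_{k\ge1}\Big(\pi r_k^2\,\mathbb P(\mathcal G_k)-K_1r_k\,\mathbb E\big[\|e\|;\,4r_{k+1}<\|e\|\le4r_k\big]\Big).\tag{14}$$

Take $\beta\le\eta/8$, and let $m\ge1$ satisfy $\beta r_{m+1}<\epsilon\le\beta r_m$. For $k\le m$, put $q=r_{k+1}/\epsilon$ and use $\tau_{k-1}(s)$ as the first axis. We claim that $\mathbb P(\mathcal G_k)\ge c\,e^{-6q^2}$. Restrict to $|Z_2|,|Z_3|\le1$.

- If $q\ge1$, use $|Z_1-\pi q|\le0.02q$. Then $\|e\|\le4r_{k+1}\le\eta r_k$.
- If $q<1$, the admissible $Z_1\in[0,7]$ have total length at least $0.02$. For them, $\|e\|\le8\epsilon\le\eta r_k$.

In both cases, integrating the Gaussian density proves the claim.

Since $\mathbb E[\|Z\|e^{3\|Z\|^2/8}]<\infty$, the negative part of term $k$ in (14) is $O(K_1\beta r_k^2e^{-6q^2})$. Fix $\beta$, independently of $n$, so that it is at most half the positive part. Then all terms with $k\le m$ are nonnegative, and term $m$ is at least $c\,e^{-6/\beta^2}r_m^2$.

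The terms with $k>m$ sum to at least $-8K_1r_m^2/n^2$. For large $n$, (14) is therefore at least a positive constant times $r_m^2$, and $r_m\ge\epsilon$. ∎

### D.3. Proof of Theorem 5.1

Fix $n$ as above. From now on it is an absolute constant.

Consider a step that is neither wild nor a fall. We claim that

$$s_{t+1}-s_t\ge\Lambda_{s_t}(e_t)-O(u_t^2).$$

If Lemma D.2 does not apply, then $\|e_t\|\le n^2u_t$, and the claim follows from Lemmas C.1(b) and D.1(b).

Put $V_t=s_t-\theta b_t^2$, which is bounded. We have $b_{t+1}^2\le18(\|e_t\|^2+u_t^2)$ and $u_t^2\le32\theta^2(b_t^2+\|e_t\|^2)$. For a small absolute $\theta$, such steps therefore satisfy

$$V_{t+1}-V_t\ge\Lambda_{s_t}(e_t)-19\theta\|e_t\|^2.\tag{15}$$

Also require $57\theta\le c_1/4$. At wild steps and falls, (15) holds after subtracting a constant on the right.

Put $\varrho=\delta/\delta_*$, and take $\xi,\zeta$ uniform on $\mathbb B(0,\theta/(2\varrho))$. Then (6) holds for small $\delta$. Given $\mathcal F_t$, the covariance of $e_t$ is $\epsilon_t^2I$, where

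$$\epsilon_t^2=\frac{\theta^2\delta_*^2}{20\delta^2}\Big(\frac1{N_{g,t}}+\frac1{N_{h,t}}\Big).$$

A large constant in the hypothesis $N_t\ge K\delta^{-2}$ makes $\epsilon_t$ as small as we wish. By Prokhorov's theorem, applied to each batch, it also makes $e_t/\epsilon_t$ as close to standard Gaussian as we wish in total variation. These vectors have uniformly bounded fourth moments, and $|\Lambda_s(e)|=O(\|e\|^2)$. Coupling, Cauchy–Schwarz and Lemma D.3 therefore give

$$\mathbb E[\Lambda_{s_t}(e_t)\mid\mathcal F_t]\ge c_1\epsilon_t^2/2.$$

Sum (15) and take expectations. Counting steps before $T$,

$$\frac{c_1}4\,\mathbb E\sum_{t<T}\epsilon_t^2\le K\big(1+\mathbb E\,\#\text{falls}+\mathbb E\,\#\text{wild steps}\big).$$

By Lemma C.1(c), $\#\text{falls}\le2B_T(\delta_*)+2\,\#\text{wild steps}+O(1)$. A step is wild with conditional probability $O(\epsilon_t^4/\epsilon_0^4)$. Since $\epsilon_t$ is small, the wild steps can be absorbed into the left side. This leaves

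$$\mathbb EB_T(\delta_*)\ge c\,\mathbb E\sum_{t<T}\epsilon_t^2-K.$$

Normalization turns $\delta_*$ into $\delta$ and proves the theorem for $p=3$.

For $p>3$, use the feasible set $C\times\{0\}$ and let $G,H$ ignore the extra coordinates. The iterates are unchanged, and nearly critical points project to nearly critical points. ∎
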